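# Convergence of a Graded Parallel Schwarz Iteration for the Fully Discrete Closest Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Schwarz solvers for the closest point method have been analyzed at the continuous level. The discrete matrices are neither symmetric nor monotone, so those analyses do not apply to them. We prove convergence of a fully discrete iteration for the positive Helmholtz equation on a smooth closed connected manifold of any dimension and codimension, for odd interpolation degree $p\ge3$ and small mesh size $h$. The Dirichlet transmission condition is imposed gradually over about $\log(1/h)$ grid layers, which changes only the diagonals of the subdomain matrices. The number of subdomains is arbitrary. The disjoint subdomains must satisfy a thickness condition at the grid scale, and the overlap must exceed a constant times $h\log(1/h)$. For a fixed Lipschitz decomposition whose interfaces have negligible intersection with the subdomain boundaries, the best mesh-independent convergence factor equals that of the continuous iteration. Without the grading, a subdomain matrix can be singular for arbitrarily small $h$, even on a plane curve.

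## 1 Introduction

Let $\mathcal S\subset\mathbb R^d$ be a smooth, closed, connected manifold of dimension $1\le m<d$, and let $c>0$. We study the iterative solution of

$$(c-\Delta_{\mathcal S})u=f, \tag{1}$$

an equation that arises in each implicit time step for diffusion on $\mathcal S$. The closest point method (CPM) [2, 3] turns (1) into a sparse nonsymmetric system on the Cartesian nodes near $\mathcal S$. May, Haynes and Ruuth [4] developed and tested solvers for this system based on restricted additive Schwarz (RAS) [5], the algebraic form of the parallel Schwarz (PS) method.

The available convergence theory is continuous. Yazdani, Haynes and Ruuth [1] prove that PS converges for two subdomains of a closed curve, and connect it to the CPM by consistency as $h\to0$. The circle and the sphere are treated in [6, 7]. On general manifolds, Qin, Wang and Wang [9] prove convergence for any number of subdomains, building on Lions' maximum principle argument [8]. Qin [10] proves that this convergence is geometric, and notes that no convergence theory has been established for the discretized versions of that method. The algebraic theory of RAS in [11] requires an M-matrix, whereas the CPM matrix has off-diagonal entries of both signs. We know of no convergence theorem for a Schwarz iteration applied to the CPM matrix itself.

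Consistency cannot close this gap. We show that a RAS subdomain matrix can be singular for arbitrarily small $h$, already in the setting of [1]. We therefore impose the Dirichlet condition through a graded layer, by adding a diagonal matrix to each subdomain matrix. This resembles the absorbing layers surveyed in [12]. For this iteration, with odd interpolation degree $p\ge3$ and small $h$, we prove two results.

* **Convergence at positive mesh size (Theorem 1).** Suppose that the disjoint subdomains are thick at the grid scale and that the overlap satisfies $\delta\gtrsim h\log(1/h)$. Then the error after $n$ steps is at most $C(1-\gamma\delta(H+\delta))^n$ times the initial error, in the maximum norm. Here $H\ge0$ is an interior ball radius, and $H=0$ is always allowed. The constants do not depend on $h$ or on the number of subdomains.
* **The exact mesh-independent factor (Theorem 2).** Fix a Lipschitz decomposition whose interfaces have zero harmonic measure on the subdomain boundaries. As $h\to0$ and the layer shrinks, the discrete errors converge to the continuous ones. The infimum of the convergence factors valid uniformly in $h$ is the spectral radius of the continuous iteration.

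Thus the convergence theorem of [1] extends from curves to all dimensions, from two subdomains to any number, and from the limiting problem to the linear system that is actually solved.

The main tool is a discrete maximum principle for slowly varying data. Its proof borrows four ideas: the positivity of the Fourier transform of the Lagrange kernel [13], the comparison of spectral radii behind Wiener's lemma for matrices with polynomial decay [14, 15], the compactness method of [16], and invariant cones of slowly varying functions [17].

Section 2 describes the CPM and proves the maximum principle. Section 3 analyzes the Schwarz iteration, Section 4 gives the singular example, and Section 5 concludes.

## 2 The Closest Point Method

Let $\mathrm{cp}(x)$ be the point of $\mathcal S$ closest to $x$. Fix an odd degree $p=2q-1\ge3$ and a number $r>q\sqrt d$; the tube radius used in [1] qualifies. Let $\Sigma$ be the set of nodes of a grid $x_0+h\mathbb Z^d$ within distance $rh$ of $\mathcal S$.

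Let $\varphi$ be the cardinal function of centered Lagrange interpolation of degree $p$ on $\mathbb Z$. It is even, Lipschitz and supported in $[-q,q]$. Put $\Phi(y)=\prod_i\varphi(y_i)$, $\tau=h^2/(2d)$, and

$$\mathcal Iv(y)=\sum_x\Phi\Big(\frac{y-x}h\Big)v(x),\qquad Pv(x)=\frac1{2d}\sum_{i,\pm}\mathcal Iv\big(\mathrm{cp}(x\pm h\mathbf e_i)\big).$$

The stabilized discretization of (1) used in [1, 3, 4] is

$$Au_h=f\circ\mathrm{cp}\quad\text{on }\Sigma,\qquad A=c+\tau^{-1}(I-P).$$

We have $P1=1$. The rows of $P$ have bounded absolute sums and couple nodes at distance at most $r_1h$, for a constant $r_1$. For smooth $\phi$ on $\mathcal S$, the interpolation error is $O(h^4)$ and $\Delta(\phi\circ\mathrm{cp})=\Delta_{\mathcal S}\phi$ on $\mathcal S$. Taylor's theorem therefore gives

$$A(\phi\circ\mathrm{cp})=\big((c-\Delta_{\mathcal S})\phi\big)\circ\mathrm{cp}+O(h\|\phi\|_{C^4}). \tag{2}$$

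We identify $\phi$ with the grid function $\phi\circ\mathrm{cp}$. Throughout, $\|\cdot\|$ is the maximum norm and $B(x,t)$ is an open Euclidean ball. Unless stated otherwise, constants depend only on $\mathcal S,c,p,r$ and a parameter $\alpha$ introduced in Section 2.2.

### 2.1 The method on a plane

**Lemma 1** (cf. [13]). *The Fourier transform $\hat\Phi$ is nonnegative, and positive on $(-2\pi,2\pi)^d$. Moreover $\hat\Phi(\xi)=1+O(|\xi|^4)$ and $\sum_{n\in\mathbb Z^d}\hat\Phi(\xi+2\pi n)=1$.*

*Proof.* Since $\varphi$ is a continuous piecewise polynomial, integration by parts gives
$$\xi^{2q}\hat\varphi(\xi)=\sum_{l=0}^{2q-2}\xi^lt_l(\xi),$$
where the $t_l$ are trigonometric polynomials of degree at most $q$. Reproduction of polynomials of degree $p$ gives $\hat\varphi(\xi)=1+O(\xi^{2q})$, and $\hat\varphi(\xi+2\pi n)=O(\xi^{2q})$ for $n\ne0$. Inverting a Vandermonde matrix shows that $t_l(\xi)=O(\xi^{2q})$, so each $t_l$ is a multiple of $\sin^{2q}(\xi/2)$.

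Hence $\hat\varphi$ is $(\sin(\xi/2)/(\xi/2))^{2q}$ times a polynomial of degree at most $2q-2$. This must be the Taylor polynomial of $((\xi/2)/\sin(\xi/2))^{2q}$, which is even, has nonnegative coefficients and equals $1$ at the origin. The last identity is Poisson's formula. ∎

In the rest of this subsection, take $h=1$ and replace $\mathcal S$ by an $m$-dimensional subspace $\mathcal T$, with orthogonal projection $\Pi$. Regard $\mathcal Iv$ as a function on $\mathcal T$, and set

$$J\phi(x)=\frac1{2d}\sum_{i,\pm}\phi(\Pi(x\pm\mathbf e_i)),\qquad P_0=J\mathcal I,\qquad Q=\mathcal IJ.$$

For $\xi\in\mathcal T$, let $\mathrm w_\xi(y)=e^{i\xi\cdot y}$ and $\lambda(\xi)=d^{-1}\sum_i\cos\xi_i$. The *weight* of a superposition of such waves is the total modulus of its coefficients. It bounds the maximum norm. Poisson's formula gives, for $\zeta\in\mathbb R^d$,

$$\mathcal Ie^{i\zeta\cdot x}=\sum_ne^{-2\pi in\cdot x_0}\,\hat\Phi(\zeta+2\pi n)\,\mathrm w_{\Pi(\zeta+2\pi n)},\qquad J\mathrm w_\xi=\lambda(\xi)e^{i\xi\cdot x}. \tag{3}$$

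By Lemma 1, $Q$ does not increase weight. A unit vector $\delta_y$ on the grid is an average of unimodular multiples of the functions $e^{i\zeta\cdot x}$, so $\mathcal I\delta_y$ has weight at most one. Since $P_0^n=JQ^{n-1}\mathcal I$, it follows that

$$|P_0^n(x,y)|\le1\quad\text{for all }n,x,y. \tag{4}$$

For an operator $X$ on $\mathcal T$ whose kernel is a signed measure, put
$$\|X\|_s=\sup\int(1+|y-y'|)^s\,|X|(y,dy').$$
The supremum is over $y$, and also over all choices of $\mathcal T$ and $x_0$. These norms are submultiplicative.

**Lemma 2.** *There are a convolution operator $D$ with Schwartz kernel, and operators $U_0,U$, such that $\|D\|_0$, $\|U_0\|_{3/2}$ and $\|U\|_{3/2}$ are finite, $U1=1$, and*

$$I-D=U_0(I-Q),\qquad -\Delta D=2d\,U(I-Q).$$

*Proof. Step 1: a factorization.* Let $0\le\vartheta\le1$ be a smooth radial function, equal to one near $0$ and supported in $|\xi|<1$. Let $D$ have symbol $\mu=\vartheta\lambda\hat\Phi$. Then $0\le\mu<1$ for $\xi\neq0$, and $1-\mu=|\xi|^2/(2d)+O(|\xi|^4)$.

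The symbol of $Q$ is
$$a(y,\xi)=\lambda(\xi)\sum_x\Phi(y-x)e^{i\xi\cdot(x-y)}.$$
It is smooth in $\xi$, uniformly in $y$. Since cubics are reproduced, $a-\mu$ vanishes to fourth order at $\xi=0$.

Let $B_1$ have symbol $(a-\mu)\mu/(1-\mu)$. This symbol is supported in $|\xi|\le1$, and its derivatives of order $k$ are $O(|\xi|^{2-k})$. A dyadic decomposition bounds the kernel of $B_1$ by $C(1+|y-y'|)^{-m-2}$. Thus $B=Q-D+B_1$ has $\|B\|_{3/2}<\infty$, and

$$B1=0,\qquad B\mathrm w_\xi=\frac{(Q-D)\mathrm w_\xi}{1-\mu(\xi)}\quad(\xi\ne0).$$

Testing on waves gives $I-Q=(I-B)(I-D)$.

*Step 2: powers of $B$ reduce weight.* By (3), $B\mathrm w_\xi$ has weight at most
$$b(\xi)=\frac{|\lambda|-\mu}{1-\mu}\le|\lambda(\xi)|,$$
and $b(\xi)=O(|\xi|^2)$ near zero. We have $|\lambda|=1$ only on $Z_0=2\pi\mathbb Z^d$ and $Z_1=Z_0+(\pi,\dots,\pi)$.

Fix $0<\eta<1$ with $\pi\sqrt{d-1}+2\eta<\pi\sqrt d$. Call $\xi$ *good* if $|\xi|\le1$ or $\operatorname{dist}(\xi,Z_0\cup Z_1)\ge\eta$. For good $\xi$ we have $b\le b_1$ with a constant $b_1<1$. For all other $\xi$ we have $B\mathrm w_\xi=Q\mathrm w_\xi$, and there are two cases.

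* If $\xi$ is within $\eta$ of $Z_0$, some $\zeta\in\xi+Z_0$ has $|\zeta|<\eta$. Then $\Pi\zeta$ is good.
* If $\xi$ is within $\eta$ of $Z_1$, choose $\mathbf s\in\{\pm1\}^d$ with $|\Pi\mathbf s|^2\le m$. This is possible because $m$ is the average of $|\Pi\mathbf s|^2$. Some $\zeta\in\xi+Z_0$ is within $\eta$ of $\pi\mathbf s$. Then $|\Pi\zeta|<\pi\sqrt d-\eta$, so $\Pi\zeta$ is good or belongs to the first case.

In both cases $\hat\Phi(\zeta)\ge k_0$ for a constant $k_0>0$. Hence $B^3\mathrm w_\xi$ always has weight at most $1-k_0^2(1-b_1)$. So $B^n$ multiplies weight by at most $C\gamma_0^n$, with $\gamma_0<1$.

*Step 3: powers of $B$ decay in norm.* Let $|\phi|\le1$ be supported in a ball of radius $t\ge1$. Then $Q\phi=\mathcal I(J\phi)$ involves $O(t^m)$ nodes, so it has weight $O(t^m)$. The same bound holds for
$$(B-Q)\phi=(2\pi)^{-m}\int_{|\xi|<1}\hat\phi(\xi)\,(B-Q)\mathrm w_\xi\,d\xi.$$
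Splitting the kernel of $B^n$ at distance $t$ now gives

$$\|B^n\|_0\le C\gamma_0^nt^m+t^{-3/2}\|B^n\|_{3/2}.$$

The triangle inequality gives $\|B^{2n}\|_{3/2}\le C\|B^n\|_0\|B^n\|_{3/2}$. Therefore $\|B^n\|_0^{1/n}$ and $\|B^n\|_{3/2}^{1/n}$ have the same limit $\varrho$. Take $t=t_0^n$, with $t_0>1$ and $\gamma_0t_0^m<1$. Then $\varrho\le\max\{\gamma_0t_0^m,\,t_0^{-3/2}\varrho\}$, so $\varrho<1$.

Set $U_0=\sum_{n\ge0}B^n$, which satisfies $U_01=1$. Let $U_1$ have symbol $|\xi|^2\mu/(2d(1-\mu))$. This differs from $\mu$ by a symbol of the type estimated in Step 1, so $\|U_1\|_{3/2}<\infty$ and $U_11=1$. Take $U=U_1U_0$. ∎

### 2.2 A maximum principle for slowly varying data

We return to $\mathcal S$ and fix $\alpha\in(0,1)$. A set $X\subset\Sigma$ is *thick up to scale $t_0$* if, for every $x\in X$ and $0<t\le t_0$, there is $z\in\Sigma$ with

$$|z-x|\le t,\qquad\Sigma\cap B(z,\alpha t)\subset X.$$

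This is automatic for $t\le h/\alpha$, so boundaries may be ragged at the grid scale.

A function $s\ge0$ on $\Sigma$ is *$\varepsilon$-regular* if its support is thick up to scale $h/\varepsilon$, and $s(y)\le e^\varepsilon s(x)$ for all $x,y$ in its support with $|x-y|\le h/\varepsilon$. The zero function is included.

**Lemma 3.** *There is a function $\omega(R)\to0$, defined for large $R$, with the following property. Let $h\le R^{-10}$, $x\in\Sigma$ and $v>0$, and let $s$ be a sum of two $R^{-10}$-regular functions. Suppose that, on $\Sigma\cap B(x,R^2h)$,*

$$v(y)\le2v(y')\ \text{ for }|y-y'|\le Rh,\qquad|(I-P)v-s|\le R^{-3}v.$$

*Then $|v(y)/v(x)-1|\le\omega(R)$ for $|y-x|\le2Rh$.*

*Proof.* It suffices to show that every sequence of such data with $R\to\infty$ and $v(x)=1$ has a subsequence along which $v\to1$ uniformly for $|y-x|\le2Rh$.

Measure lengths in units of $h$, put the origin at $\mathrm{cp}(x)$, and let $\mathcal T$ be the tangent plane there. We may assume that these planes converge, and we identify them with $\mathbb R^m$. Limits below are taken in the variable $y/R$.

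For each fixed $k$, chaining the first hypothesis gives $v\le C_k$ on $B(0,kR)$. In this ball, $\mathrm{cp}=\Pi+O(R^{-8})$ near $\mathcal S$. All nodes used to interpolate on $\mathcal T$ there lie in $\Sigma$, since $r>q\sqrt d$. As $\Phi$ is Lipschitz, $Pv=P_0v+O(R^{-8})$.

*The source.* Write $s=s_1+s_2$, with supports $X_i$. On $X_i\cap B(x,R^2)$ we have $s_i=a_i(1+o(1))$ for a number $a_i$. Pass to a subsequence along which $X_i/R$ and $(\Sigma\setminus X_i)/R$ have Kuratowski limits $F_i$ and $F_i'$ in $\mathbb R^m$. If $F_i$ is empty, take $a_i=0$.

The open set $O_i=\mathbb R^m\setminus F_i'$ lies in $F_i$. Thickness implies that

$$O_i\cap B(z,2t)\text{ contains a ball of radius }\alpha t\qquad(z\in F_i,\ t>0). \tag{5}$$

By Lebesgue's density theorem, $F_i\setminus O_i$ is a null set.

Put $\Gamma=\max\{1,R^2a_1,R^2a_2\}$ and $\bar v=v/\Gamma$. We may assume that $R^2a_i/\Gamma\to b_i$. Then $g=R^2(I-P_0)\bar v$ is bounded on each $\Sigma\cap B(0,kR)$. It converges to $b=\sum_ib_i1_{O_i}$ uniformly near almost every point of $\mathbb R^m$.

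*Compactness.* Fix $k$, and let $\zeta$ be a smooth cutoff equal to one on $B(0,4k)$ and supported in $B(0,5k)$. Put $\phi=\mathcal I(\zeta(\cdot/R)\bar v)$. Since $P_0$ has bounded range near $\mathcal T$,
$$(I-Q)\phi=\mathcal I(I-P_0)\big(\zeta(\cdot/R)\bar v\big)$$
is $O(R^{-1})$ everywhere. It equals $R^{-2}\mathcal Ig$ on $B(0,3kR)$.

Lemma 2 gives $\phi-D\phi=O(R^{-1})$ and
$$-R^2\Delta D\phi=2d\,U\big(R^2(I-Q)\phi\big).$$
For any fixed $t>0$, points at distance at least $tR$ contribute $O(R\cdot R^{-3/2})$ to the right side. Since $U1=1$, that side is bounded on $B(0,2kR)$ and converges almost everywhere to $2d\,b$.

Interior gradient estimates for Poisson's equation make the functions $(D\phi)(R\,\cdot)$ precompact in $C(\overline{B(0,k)})$. Also $\bar v=J\phi+O(R^{-2})$ on $\Sigma\cap B(0,kR)$. A diagonal subsequence of $\bar v$ therefore converges locally uniformly to a continuous $V\ge0$ satisfying $-\Delta V=2d\,b$ on $\mathbb R^m$.

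*The limit.* Testing against a cutoff and using that $V$ is superharmonic gives
$$\int_{B(0,t)}b\le Ct^{-2}\int_{B(0,2t)}V\le Ct^{m-2}V(0).$$
If some $b_i>0$, then (5) makes the left side grow like $t^m$. Hence $b_1=b_2=0$, and $\Gamma=1$ eventually. Thus $V$ is a nonnegative harmonic function with $V(0)=1$, and Liouville's theorem gives $V\equiv1$. ∎

Fix $R_0$ so large that $\omega(R)\le1/2$ for $R\ge R_0$, and that any two nodes of $\Sigma$ are joined by steps of length at most $R_0h$. From now on, $\varepsilon=R_0^{-10}$. Define

$$\mathcal C=\{v>0:\ v(y)\le2v(x)\text{ whenever }|x-y|\le R_0h\}.$$

For $g>0$ on $X\subset\Sigma$, define its *oscillation* by

$$[g]_X=\max\{\log(g(y)/g(x)):\ x,y\in X,\ |x-y|\le h/\varepsilon\}.$$

The set $\mathcal C$ is closed under addition, and $[g+g']_X\le\max\{[g]_X,[g']_X\}$.

**Lemma 4.** *Let $h\le\varepsilon$.*

*(i) Suppose $0<W\le\varepsilon$ and $[W]_\Sigma\le\varepsilon/2$. Then $L=I-P+W$ is invertible, and $L^{-1}s\in\mathcal C$ for every nonzero $\varepsilon$-regular $s$. Moreover, $\|L^{-1}F\|\le(5/\varepsilon)\|F/W\|$ for all $F$.*

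*(ii) Suppose $v\in\mathcal C$, and $|(I-P)v-a|\le3hv$ on $\Sigma\cap B(x,h\log(1/h))$ for some constant $a\ge0$. Then $v(y)/v(x)=1+o(1)$ for $|y-x|\le h/\varepsilon$, uniformly as $h\to0$.*

*Proof.* (i) Consider a continuous path $v_t$ with $v_0=1$, along which $Lv_t$ is a nonzero sum of two $\varepsilon$-regular functions. The set of $t$ with $v_t\in\mathcal C$ is open, since Lemma 3 improves the factor $2$ to $3/2$. It is also closed: a limit that vanishes at one node vanishes everywhere, contradicting $Lv_t\ne0$. So the path stays in $\mathcal C$.

If $Lz=0$, the paths $1\pm tz$ satisfy $Lv_t=W$. They remain positive for all $t\ge0$, so $z=0$. The path $L^{-1}((1-t)W+ts)$ then shows that $L^{-1}s\in\mathcal C$. Finally, if $|F|\le\varepsilon W/5$, then $W\pm F$ is $\varepsilon$-regular, so $1\pm L^{-1}F>0$.

(ii) Apply Lemma 3 with $R=R_0,2R_0,\dots,2^kR_0$, at all centers in successively smaller balls about $x$. Each conclusion supplies the first hypothesis at the next scale. For fixed $k$, the remaining hypotheses hold once $h$ is small. The final bound $\omega(2^kR_0)$ can be made arbitrarily small. ∎

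Taking $W=c\tau$ shows that $A$ is invertible for small $h$, so $u_h$ is well defined.

## 3 The PS-CPM Convergence Analysis

Partition $\Sigma$ into nonempty disjoint subdomains $\tilde\Sigma_1,\dots,\tilde\Sigma_N$, and choose overlapping subdomains $\tilde\Sigma_j\subset\Sigma_j\subsetneq\Sigma$. Given a layer width $\ell$, define

$$\beta(t)=\frac{\log(1+h^{t-1})}{\log(1+h^{-1})},\qquad\beta_j(x)=\beta\Big(\frac{\operatorname{dist}(x,\Sigma\setminus\Sigma_j)}{\ell}\Big).$$

The function $\beta$ is the ramp $\max\{1-t,0\}$ with its corner rounded. It is positive and decreasing, with $\beta(0)=1$. For small $h$,

$$|\beta'|\le1,\qquad|\beta'|\le\beta\log(1/h),\qquad\beta(t)\le h^{t-1}. \tag{6}$$

The *graded PS-CPM* iteration is

$$\begin{cases}(1-\beta_j)\,\tau\,(Au_j^{n+1}-f)+\beta_j\,(u_j^{n+1}-u^n)=0&\text{on }\Sigma,\\ u^{n+1}=u_j^{n+1}&\text{on }\tilde\Sigma_j.\end{cases} \tag{7}$$

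Outside $\Sigma_j$, the first line is the Dirichlet condition $u_j^{n+1}=u^n$. With the usual RAS restriction matrices $\mathbf R_j$ and $\tilde{\mathbf R}_j$, the iteration reads

$$u^{n+1}=u^n+\sum_j\tilde{\mathbf R}_j^TA_j^{-1}\mathbf R_j(f-Au^n),\qquad A_j=\mathbf R_jA\mathbf R_j^T+\frac{2d}{h^2}\operatorname{diag}\Big(\frac{\beta_j}{1-\beta_j}\Big).$$

Only the diagonal term distinguishes (7) from the RAS solver in [4]. The discrete solution $u_h$ is a fixed point.

We make two assumptions, in which $K$ is a large constant fixed below.

* **(A1)** Each $\tilde\Sigma_j$ is thick up to scale $Kh$.
* **(A2)** $\ell\ge Kh\log(1/h)$, and $\operatorname{dist}(\tilde\Sigma_j,\Sigma\setminus\Sigma_j)\ge\delta\ge20\ell$ for every $j$.

Nothing else is required of the sets $\Sigma_j$. Assumption (A1) holds, for a suitable $\alpha$ and small $h$, when the nodes are assigned by their closest points to fixed Lipschitz subdomains of $\mathcal S$. Nodes within $O(h)$ of an interface may be assigned to any adjacent subdomain.

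### 3.1 The subdomain problems

The errors $e^n=u^n-u_h$ satisfy $u_j^{n+1}-u_h=G_je^n$, where $z=G_jg$ solves

$$z-\theta_jPz=\frac{\beta_j\,g}{1+c\tau(1-\beta_j)},\qquad\theta_j=\frac{1-\beta_j}{1+c\tau(1-\beta_j)}.$$

The iteration matrix $M_h$ is defined by $M_hg=G_jg$ on $\tilde\Sigma_j$.

We compare $G_j$ with an operator covered by Lemma 4. Put $\nu=\varepsilon/4$ and

$$\sigma_j=\frac{\min\{\beta_j,\nu\}}{1-\min\{\beta_j,\nu\}},\qquad L_j=I-P+c\tau+\sigma_j,\qquad G_j'g=L_j^{-1}(\sigma_jg).$$

Take $K\ge8/\varepsilon^2$. Then (6) gives $[\sigma_j]_\Sigma\le\varepsilon/4$. For small $h$, Lemma 4(i) applies and yields

$$\|L_j^{-1}\|\le Ch^{-2},\qquad\|G_j'\|\le C.$$

Where $\beta_j\le\nu$, we have $L_j=\theta_j^{-1}-P$, so $G_jg$ and $G_j'g$ satisfy the same equations there. By (6),

$$\sigma_j(x)\le2h^4\quad\text{if }\operatorname{dist}(x,\Sigma\setminus\Sigma_j)\ge5\ell. \tag{8}$$

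All estimates as $h\to0$ in Lemmas 5 and 6 and Theorem 1 are uniform over decompositions satisfying (A1) and (A2).

**Lemma 5.** *If $K$ is large enough and $h$ is small, then $A_j$ is invertible, and*
$$|G_jg-G_j'g|\le Ch^6\|g\|\quad\text{on }\tilde\Sigma_j.$$
*In particular, $\|M_h\|\le C$.*

*Proof.* We omit the index $j$ on $\beta_j,\theta_j,L_j,G_j,G_j'$. Both $\beta$ and $\theta$ have Lipschitz constant $1/\ell$.

Fix $n$ and a node $y$. As $h\to0$, row $y$ of $(\theta P)^n$ differs by $o(1)$, in absolute sum, from row $y$ of $\theta(y)^nP_0^n$. Here $P_0$ is formed on the tangent plane at $\mathrm{cp}(y)$. By (4), the latter row has absolute sum at most $Cn^d\theta(y)^n$. We can therefore fix $n$ so that, for small $h$, all rows of $(\theta P)^n$ with $\beta(y)\ge\nu/4$ have absolute sum at most $1/2$.

For any $z$, put $F=z-\theta Pz$, so that $z=(\theta P)^nz+\sum_{k<n}(\theta P)^kF$. If $\beta(x)\ge3\nu/8$, then $\beta\ge\nu/4$ on $B(x,\nu\ell/8)$. We may iterate the identity $\lfloor\nu\ell/(8nr_1h)\rfloor-1$ times within this ball. Fix $K$ so that this number is at least $10\log_2(1/h)$. Then

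$$|z(x)|\le C\max_{B(x,\nu\ell/8)}|F|+h^{10}\|z\|\qquad\text{if }\beta(x)\ge3\nu/8. \tag{9}$$

Where $\beta\le\nu$, we have $Lz=F/\theta$. Elsewhere (9) applies throughout the stencil of $L$. Thus
$$\|z\|\le Ch^{-2}\|Lz\|\le Ch^{-2}\big(\|F\|+h^{10}\|z\|\big),$$
and so $\|z\|\le Ch^{-2}\|F\|$. Hence $I-\theta P$ and $A_j$ are invertible, and $\|G\|\le Ch^{-2}$.

Now take $z=Gg-G'g$. Then $F=0$ where $\beta\le\nu$. By (9), $|z|\le Ch^8\|g\|$ where $3\nu/8\le\beta\le5\nu/8$. Let $z_0=z1_{\{\beta\le\nu/2\}}$. The function $Lz_0$ vanishes except where a stencil crosses the level $\beta=\nu/2$, and there it is $O(h^8\|g\|)$. Therefore $\|z_0\|\le Ch^6\|g\|$. Finally, $z=z_0$ on $\tilde\Sigma_j$. ∎

The iterates jump across the interfaces, so we measure oscillation piecewise by $[g]=\max_k[g]_{\tilde\Sigma_k}$.

**Lemma 6.** *The following hold for small $h$.*

*(i) If $g>0$ and $[g]\le\varepsilon/2$, then $G_j'g\in\mathcal C$.*

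*(ii) Let $0<\kappa\le1$, $\psi\ge1$ and $b=\kappa\psi-M_h\psi$. If $b\ge h^2\|\psi\|$ and $[\psi],[b]\le\varepsilon/4$, then*
$$\|M_h^n\|\le(10/\varepsilon)\,\|\psi\|\,\kappa^n\qquad(n\ge0).$$

*Proof.* (i) By (A1), each $\sigma_jg1_{\tilde\Sigma_k}$ is $\varepsilon$-regular. Apply Lemma 4(i) and sum over $k$.

(ii) Let $\|e\|\le\varepsilon/10$, and put $w_\pm^n=\psi\pm\kappa^{-n}M_h^ne$. We show by induction that both functions are positive and satisfy $[w_\pm^n]\le\varepsilon/2$. This holds for $n=0$.

Suppose it holds for $n$, and let $g$ be either function. Since $w_+^n+w_-^n=2\psi$, we have $\|g\|\le2\|\psi\|$. Put $a=2h^3\|\psi\|$ and $v=G_j'g+a$. Then $v\in\mathcal C$ by (i), and $v\ge h^3\|g\|$. Within distance $\ell$ of $\tilde\Sigma_j$, (8) gives

$$|(I-P)v|=|\sigma_jg-(c\tau+\sigma_j)G_j'g|\le2h^4\|g\|+Ch^2v\le3hv.$$

Lemma 4(ii) yields $[v]_{\tilde\Sigma_j}=o(1)$. By Lemma 5, $M_hg+a=v\,(1+O(h^3))$ on $\tilde\Sigma_j$. Hence $M_hg+a$ is positive and $[M_hg+a]=o(1)$.

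Also $b-a$ is positive, with $[b-a]\le\varepsilon/4+O(h)$. The identity
$$\kappa w_\pm^{n+1}=(M_hw_\pm^n+a)+(b-a)$$
completes the induction. Positivity of $w_\pm^n$ gives $|M_h^ne|\le\kappa^n\psi$. ∎

We will find suitable $\psi$ by means of barriers. For grid functions $\phi$ and $g$,

$$L_j(\phi-G_j'g)=\tau A\phi+\sigma_j(\phi-g). \tag{10}$$

By Lemma 4(i), $G_j'g<\phi$ whenever the right side is positive with oscillation at most $\varepsilon$ on $\Sigma$. For small $h$, it suffices that one of the following holds on each ball of radius $2h/\varepsilon$ centered at a node.

* Both terms are positive, with oscillation at most $\varepsilon/2$.
* One term has these properties, and the other is $o(1)$ times it.

### 3.2 Convergence

Let $H\ge0$ be any number with the following property: every $x\in\tilde\Sigma_j$ lies within distance $H$ of a point $z\in\mathcal S\cup\Sigma$ such that $\Sigma\cap B(z,H+\delta)\subset\Sigma_j$. By (A2), $H=0$ is always allowed.

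**Theorem 1.** *Let $\mathcal S$ be a smooth closed connected manifold in $\mathbb R^d$, let $c>0$, and let $p\ge3$ be odd. There are positive constants $K,h_0,C,\gamma$, depending only on $\mathcal S,c,p,r,\alpha$, such that the following holds. For $h\le h_0$ and every decomposition satisfying (A1) and (A2), the matrices $A$ and $A_j$ are invertible. For every $f$ and $u^0$, the iteration (7) converges, with*

$$\|u^n-u_h\|\le C\big(1-\gamma\,\delta(H+\delta)\big)^n\,\|u^0-u_h\|\qquad(n\ge0).$$

*Proof.* Invertibility was proved above. Since $\Sigma_j\ne\Sigma$, we have $H+\delta\le\operatorname{diam}\mathcal S+1$.

Choose $m_0\ge1$ so that $\Delta_{\mathcal S}|y-z|^2\le m_0-1$ for all $y\in\mathcal S$ and all $z$ within distance one of $\mathcal S$. Given $x\in\tilde\Sigma_j$ and its associated point $z$, put

$$\phi(y)=\frac{m_0+c|y-z|^2}{m_0+c(H+\delta/2)^2}.$$

Then $\|\phi\|_{C^4}\le C$ and $(c-\Delta_{\mathcal S})\phi\ge1/C$. By (2), $A\phi$ is bounded below by a positive constant and has oscillation $O(h)$.

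Consider (10) with $g=1$, on a ball centered at a node $y$. If $|y-z|\le H+2\delta/3$, the ball is at distance at least $\delta/4\ge5\ell$ from $\Sigma\setminus\Sigma_j$. By (8), the second term is then $O(h^2)$ times the first. If $|y-z|>H+2\delta/3$, then $\phi-1$ is positive on the ball, with oscillation $O(h/\delta)=o(1)$. Hence $G_j'1<\phi$.

Since $|\mathrm{cp}(x)-z|\le H+\delta/4$, there is a constant $\gamma>0$ such that

$$G_j'1(x)\le1-4\gamma\,\delta(H+\delta)\qquad(x\in\tilde\Sigma_j).$$

We take $\gamma$ small enough that $\kappa=1-\gamma\delta(H+\delta)$ is positive.

The function $v=1-G_j'1=L_j^{-1}(c\tau)$ lies in $\mathcal C$. Within distance $\ell$ of $\tilde\Sigma_j$, it satisfies $|(I-P)v-c\tau|\le Ch^2v$. Lemma 4(ii) gives $[v]_{\tilde\Sigma_j}=o(1)$. Since $\delta/h\to\infty$, Lemma 5 now yields
$$1-M_h1\ge2\gamma\delta(H+\delta),\qquad[1-M_h1]=o(1).$$
Thus $b=\kappa-M_h1$ satisfies $b\ge(1-M_h1)/2\ge h^2$ and $[b]=o(1)$. Apply Lemma 6(ii) with $\psi=1$. ∎

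### 3.3 The limit $h\to0$

Now fix a Borel partition $\tilde{\mathcal S}_1,\dots,\tilde{\mathcal S}_N$ of $\mathcal S$, each part contained in the closure of its interior. Fix open sets $\mathcal S_j$, with nonempty Lipschitz boundaries, that contain the closures of the $\tilde{\mathcal S}_j$.

For a bounded Borel function $g$, let $\mathcal G_jg$ solve $(c-\Delta_{\mathcal S})z=0$ in $\mathcal S_j$ with boundary data $g$. It is the integral of $g$ against the corresponding harmonic measure. The continuous PS iteration operator is defined by $Mg=\mathcal G_jg$ on $\tilde{\mathcal S}_j$. It is positive, and the strong maximum principle gives

$$\rho:=\lim_{n\to\infty}\|M^n1\|^{1/n}\le\|M1\|<1.$$

The number $\rho$ is the spectral radius of $M$. We assume the following.

* **(A3)** The interfaces $\bigcup_k\partial\tilde{\mathcal S}_k$ have zero harmonic measure on each $\partial\mathcal S_j$.
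* **(A4)** As $h\to0$, we have $\ell\to0$. A node $x$ belongs to $\tilde\Sigma_j$ exactly when $\mathrm{cp}(x)\in\tilde{\mathcal S}_j$, and to $\Sigma_j$ exactly when $\mathrm{cp}(x)\in\mathcal S_j$, except within distance $o(1)$ of the respective boundaries.

For smooth $\partial\mathcal S_j$, (A3) says that the interfaces meet it in a set of zero $(m-1)$-dimensional measure. On a curve, it says that no endpoint of $\mathcal S_j$ is an interface point.

Call $g$ *piecewise continuous* if $g=g_k$ on $\tilde{\mathcal S}_k$, with $g_k\in C(\mathcal S)$. Sample it by setting $g^h=g_k\circ\mathrm{cp}$ on $\tilde\Sigma_k$. The choice of the $g_k$ affects $g^h$ only by $o(1)$, and $\|g^h\|\to\|g\|$. The operator $M$ maps bounded Borel functions to piecewise continuous ones.

**Theorem 2.** *In the setting of Theorem 1, assume (A1)–(A4). Constants may now depend on the fixed decomposition.*

*(i) For every piecewise continuous $g$ and every $n$, $\|M_h^ng^h-(M^ng)^h\|\to0$ as $h\to0$.*

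*(ii) For every $\kappa>\rho$, there are $C_\kappa$ and $h_\kappa>0$ such that*
$$\|u^n-u_h\|\le C_\kappa\,\kappa^n\,\|u^0-u_h\|\qquad\text{for all }n\ge0,\ h\le h_\kappa\text{ and }u^0.$$
*No such bound holds for any $\kappa<\rho$.*

*Proof.* (i) Since $\|M_h\|\le C$, it suffices to treat $n=1$. By Lemma 5 and the symmetry $g\mapsto-g$, we need only prove that

$$G_j'g^h\le\mathcal G_jg+o(1)\quad\text{on }\tilde\Sigma_j. \tag{11}$$

*Smooth data.* Let $g$ be smooth, and extend $\mathcal G_jg$ by $g$ outside $\mathcal S_j$. Choose a smooth function $\chi\ge0$ whose zero set is $\overline{\mathcal S_j}$. Let $\phi_k$ solve
$$(c-\Delta_{\mathcal S}+k\chi)\phi_k=k\chi g\quad\text{on }\mathcal S.$$
We claim that $\phi_k\to\mathcal G_jg$ uniformly.

The function $\phi_k-g$ is a difference of two functions of the form $z_k=(c-\Delta_{\mathcal S}+k\chi)^{-1}F$, with $F\ge0$ smooth and independent of $k$. These are nonnegative and decrease with $k$. The energy identity bounds them in $H^1$ and gives $\int\chi z_k^2\le C/k$. As $\partial\mathcal S_j$ is Lipschitz, their weak limit $z$ is the solution of $(c-\Delta_{\mathcal S})z=F$ in $H_0^1(\mathcal S_j)$, extended by zero, and it is continuous. Since $\Delta_{\mathcal S}z_k\ge-\|F\|$,
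$$z\le z_k\le e^{t\Delta_{\mathcal S}}z_k+t\|F\|.$$
Letting $k\to\infty$ and then $t\to0$ proves the claim.

Given $\eta>0$, take $\phi=\phi_k+2\eta$ with $k$ large. Then
$$(c-\Delta_{\mathcal S})\phi=2c\eta\ \text{ on }\overline{\mathcal S_j},\qquad\phi\ge g+\eta\ \text{ off }\mathcal S_j,\qquad\phi\le\mathcal G_jg+3\eta.$$
Use this $\phi$ in (10). In a fixed small neighborhood of $\partial\mathcal S_j$, both terms are positive, with oscillation at most $\varepsilon/4+o(1)$. Farther inside $\mathcal S_j$, the first term dominates by (8). Farther outside, $\sigma_j$ is a positive constant and the second term dominates. Thus $G_j'g<\phi$ for small $h$, which proves (11) for smooth $g$.

*Piecewise continuous data.* The function $g^*(y)=\max\{g_k(y):y\in\overline{\tilde{\mathcal S}_k}\}$ is upper semicontinuous and equals $g$ off the interfaces. By (A3), monotone convergence and Dini's theorem, there is a smooth $\bar g\ge g^*+\eta$ with $\mathcal G_j\bar g\le\mathcal G_jg+3\eta$ near $\overline{\tilde{\mathcal S}_j}$.

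For small $h$, we have $\bar g-g^h\ge\eta/2$ and $[\bar g-g^h]=o(1)$. Lemma 6(i) gives $G_j'g^h\le G_j'\bar g$. The smooth case now gives (11).

(ii) We may assume $\rho<\kappa\le1$. Put $\psi=\sum_{n\ge0}\kappa^{-n}M^n1$. Then $\psi\ge1$ and $\kappa\psi-M\psi=\kappa$, so $\psi$ is piecewise continuous. We choose its continuous pieces to be at least one. By (i), $\kappa\psi^h-M_h\psi^h\to\kappa$ uniformly. Lemma 6(ii) therefore applies to $\psi^h$ and proves the bound.

Conversely, (i) gives
$$\liminf_{h\to0}\|M_h^n\|\ge\|M^n1\|=\|M^n\|\ge\rho^n$$
for each $n$. This excludes a uniform bound with $\kappa<\rho$. ∎

For equal subdomains of a curve, the factor is explicit.

**Corollary 1.** *Divide a closed curve of length $L$ into $N\ge2$ arcs of length $2H=L/N$, and extend each by an arclength $0<\delta<H$ at both ends. For discretizations satisfying (A1), (A2) and (A4), the infimum of the mesh-independent convergence factors of (7) is*

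$$\rho=\frac{\cosh(\sqrt c\,(H-\delta))}{\cosh(\sqrt c\,(H+\delta))}.$$

*Proof.* At arclength $t$ from the midpoint of an arc, $M1=\cosh(\sqrt c\,t)/\cosh(\sqrt c\,(H+\delta))$. Each endpoint of $\mathcal S_j$ is at arclength $H-\delta$ from the midpoint of a neighboring arc. Hence (A3) holds and $M^21=\rho\,M1$. Apply Theorem 2. ∎

For $N=2$, the value $\rho^2$ is the double-step factor in [1, Corollary 1], with the overlap there read as the total width $2\delta$. In general, $\rho\ge1-2c\,\delta(H+\delta)$. On a circle with $N\ge4$, these arclengths are comparable to the Euclidean quantities $H$ and $\delta$ of Theorem 1. So the order $\delta(H+\delta)$ in that theorem cannot be improved.

## 4 An Example Without Grading

The standard RAS solver uses the subdomain matrices $\mathbf R_jA\mathbf R_j^T$ [4, equation (2.7)]. We show that Theorems 1 and 2 are false for this choice.

**Proposition 1.** *Let $d=2$, $p=3$ and $c>0$, and let $\mathcal S$ be a smooth closed curve containing the segment $[-2,2]\times\{0\}$. For every small $h$, there are a grid shift and a set $\Sigma_1$ such that $\mathbf R_1A\mathbf R_1^T$ is singular. The set $\Sigma_1$ consists of the nodes with closest point in $(-1,0]\times\{0\}$, up to changes within $O(h)$ of the endpoints.*

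*Proof.* For $0\le t\le1/2$, place node $(i,l)$ at $(ih,(l-t)h)$. Along the segment, interpolation uses rows $l=-1,0,1,2$, with cubic weights $w_l$. Writing $\phi_i=\sum_lw_lz(i,l)$, we have
$$Pz(i,l)=\tfrac14(\phi_{i-1}+2\phi_i+\phi_{i+1}).$$

Put $n=\lfloor1/h\rfloor$. Let $\Sigma_1$ contain all tube nodes along the segment in columns $-n<i\le0$, and the four nodes with $i\in\{1,2\}$ and $l\in\{0,1\}$. The weights of the retained nodes in column $i$ sum to
$$a_i=1\quad(i\le0),\qquad a_1=a_2=w_0+w_1=1+\tfrac12t(1-t).$$
The vector $z(i,l)=\phi_i/a_i$ on $\Sigma_1$ is a null vector whenever $\phi$ is a nonzero solution of

$$\phi_{i+1}=\Big(\frac{4+ch^2}{a_i}-2\Big)\phi_i-\phi_{i-1}\quad(-n<i\le2),\qquad\phi_{-n}=\phi_3=0.$$

For $i\le1$, take $\phi_i=\sinh(\mu(i+n))$, where $\mu>0$ and $2\cosh\mu=2+ch^2$. Then $\phi_0/\phi_1=1+O(h)$. Two more steps give
$$\phi_3/\phi_1=b^2-b-1+O(h),\qquad b=4/a_1-2.$$
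At $t=0$, we have $b=2$ and $b^2-b-1=1$. At $t=1/2$, we have $b=14/9$ and $b^2-b-1=-11/81$. For small $h$, continuity gives a value of $t$ with $\phi_3=0$. ∎

Take $\tilde\Sigma_1$ to be the nodes over the middle third of $(-1,0]\times\{0\}$. Let $\tilde\Sigma_2$ be its complement, enlarged by a fixed small overlap to form $\Sigma_2$. With $\ell=Kh\log(1/h)$, this two-subdomain decomposition satisfies (A1)–(A4). The graded iteration converges, while the standard iteration is undefined. The example does not rule out convergence of the standard iteration on more specially shaped subdomains.

## 5 Conclusion

With a graded Dirichlet condition, odd interpolation degree $p\ge3$ and small $h$, the fully discrete PS-CPM converges on every smooth closed connected manifold. This holds for any number of thick subdomains with at least a constant times $\log(1/h)$ layers of overlap. For fixed decompositions satisfying (A3) and (A4), the continuous convergence factor is exactly the mesh-independent factor of the discrete solver.

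The constants $K$ and $h_0$ come from a compactness argument and are not explicit. Even interpolation degrees, including the degree four used in an experiment of [1], are not covered because the proof relies on Lemma 1. Overlaps of a bounded number of layers and Robin transmission conditions also remain to be analyzed at the discrete level.
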